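# Sparse Coding at the Identifiability Limit with Gated Learned ISTA

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the gain gates that Wu et al. (2020) added to the learned iterative shrinkage thresholding algorithm (LISTA). Their convergence theorem is noiseless. Like the theory without gates, it needs $(2s-1)\mu<1$, where $s$ is the sparsity and $\mu$ is the generalized mutual coherence. We replace this sufficient condition by an exact result. For every amplitude profile, noise level and coherence, we construct element-wise gain gates whose worst-case $l_1$ error converges to the smallest error that *any* decoder can guarantee, with no loss in the constant. For Gaussian amplitudes with arbitrary support and signs, an explicit staircase gate converges linearly up to $s\approx1/\mu$. This doubles the known range of gated LISTA, and no decoder can go further. We also prove that the additional range is inaccessible to the corresponding network without gates.

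## 1 Introduction

In sparse coding, a vector $x_s\in\mathbb R^n$ with at most $s$ non-zero entries is to be estimated from

$$y=Ax_s+\varepsilon, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ is a dictionary and $\varepsilon$ is noise. A standard solver is ISTA (Daubechies et al., 2004). Gregor & LeCun (2010) unrolled it into a trainable network, LISTA. Chen et al. (2018) and Liu et al. (2019) showed that suitable weights reduce its error by the factor $(2s-1)\mu$ per layer.

Wu et al. (2020) observed that LISTA underestimates the code components. They enlarged the components with *gain gates* and gave a smaller factor for the later layers. Momentum (Chen et al., 2021) and error-based thresholds (Li et al., 2021) bring further acceleration. All of these guarantees concern the same range, $(2s-1)\mu<1$.

That range is sharp when all amplitudes may be equal (Cai et al., 2010), but it can be far from sharp for other codes. Herzet et al. (2016) and Studer (2015) relaxed it for orthogonal matching pursuit (OMP), approaching $s\mu<1$ when the amplitudes decay rapidly. A learned network can be fitted to the amplitudes of its data, so we ask how far gates can go. The answer is that they go exactly as far as any algorithm can.

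Our contributions are the following.

- For every amplitude profile, gated LISTA converges to the exact minimax error over all decoders (Theorem 1). No relation between $s$ and $\mu$ is assumed, and noise is allowed. The gain in recoverable sparsity can be arbitrarily large.
- Without knowledge of the profile, the inverse proportional gate recovers every code that coherence certifies as the unique sparsest solution (Theorem 2).
- A staircase gate reaches the optimal range $s\mu<1$ for Gaussian and related amplitudes (Theorem 3). Without gates, recovery can fail as soon as $(2s-1)\mu\ge1$, whatever the amplitudes (Proposition 1).

**Notations:** The shrinking function is $s_b(u)=\operatorname{sign}(u)(|u|-b)_+$, with $\operatorname{sign}(0)=0$. Scalar functions and inequalities act element-wise on vectors, and $\odot$ is the element-wise product. We write $\mathcal X(B,s)=\{x:\|x\|_\infty\le B,\ \|x\|_0\le s\}$. For a coherence $\mu>0$ and a noise level $\delta\ge0$, we put

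$$\bar\mu=\frac{\mu}{1+\mu},\qquad \bar\delta=\frac{\delta}{1+\mu}.$$

Thus $K\bar\mu<1$ is equivalent to $(K-1)\mu<1$.

## 2 Background

Gated LISTA starts from $x^{(0)}=z^{(0)}=0$ and computes

$$x^{(t+1)}=s_{b^{(t)}}\big(W^{(t)}z^{(t)}+U^{(t)}y\big),\qquad z^{(t+1)}=g_{t+1}(x^{(t+1)})\odot x^{(t+1)}, \tag{2}$$

with coupled weights $W^{(t)}=I-U^{(t)}A$. In this paper a *gain gate* is a scalar function, shared by all coordinates and independent of $y$, such that

$$1\le g_{t+1}(v)\le 1+2b^{(t)}/|v|\qquad(v\ne0). \tag{3}$$

This is the range prescribed by Wu et al. (2020), with its upper endpoint included. The choice $g\equiv1$ gives LISTA. We take the gated vector $z^{(t)}$ as the estimate. One further layer with $U^{(t)}=0$ and $b^{(t)}=0$ returns it as $x^{(t+1)}$.

**Definition 1.** *A pair $A\in\mathbb R^{m\times n}$, $U\in\mathbb R^{n\times m}$ is $\mu$-admissible if $(UA)_{ii}=1$ for all $i$ and $|(UA)_{ij}|\le\mu$ for all $i\neq j$.*

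The generalized mutual coherence $\mu(A)$ is the least such $\mu$, and $\mathcal W(A)$ is the set of matrices $U$ attaining it (Liu et al., 2019). As in that work, our weights have the form $U^{(t)}=\gamma_tU$. We call a layer *damped* if $\gamma_t=1/(1+\mu)$.

For $\varepsilon=0$ and $x_s\in\mathcal X(B,s)$, Theorem 2 of Wu et al. (2020) states that

$$\|x^{(t)}-x_s\|_2\le sB\exp\Big(c+\sum_{i=1}^{t-1}c_i\Big),\qquad c_i\le c=\log((2s-1)\mu), \tag{4}$$

with an unquantified strict inequality in the later layers. Their Theorem 4 also assumes that the non-zero magnitudes are at least $\sigma$. Its proof gives the factor $s\mu$ after about $\log(sB/\sigma)/|c|$ layers. Both results need $c<0$ to give convergence.

Our model contains both of their classes of codes.

**Assumption 1.** *Let $n\ge2s$. An amplitude profile $P$ consists of nonempty compact sets $P_1,\dots,P_s\subset\mathbb R$, together with $P_{s+1}=\dots=P_n=\{0\}$. The code belongs to*

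$$\mathcal X(P)=\{x:\text{ for some permutation }\pi,\ x_i\in P_{\pi(i)}\text{ for all }i\},$$

*and the noise satisfies $\|U\varepsilon\|_\infty\le\delta$.*

A profile carries no information about the position of the support. It can describe upper and lower bounds on each sorted magnitude, finite alphabets, known power levels, or non-negativity. The choice $P_k=[-B,B]$ for $k\le s$ gives $\mathcal X(B,s)$.

## 3 Sparse Coding with Optimal Gates and Staircase Gates

Section 3.1 constructs optimal gates for any profile. Section 3.2 gives a closed-form gate for random amplitudes. The proofs are in the appendix.

### 3.1 Sparse Coding with Optimal Gates

We first show that tuning the thresholds cannot enlarge the range of LISTA.

**Proposition 1.** *(Necessity of gains.) Let $k\le s$ satisfy $(2k-1)\mu\ge1$. There is a $\mu$-admissible pair with $U=A^T$ for which the following holds. Let $x_s=(a_1,\dots,a_s,0,\dots,0)$ with $a_1\ge\dots\ge a_s>0$, let $y=Ax_s$, and let*

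$$x^{(0)}=0,\qquad x^{(t+1)}=\eta_t\big(x^{(t)}+\gamma_tU(y-Ax^{(t)})\big),$$

*where $\gamma_t\in[0,1]$ and each $\eta_t$ is odd, non-decreasing and 1-Lipschitz. Then $\|x^{(t)}-x_s\|_1\ge ka_k$ for every $t$.*

The parameters here may depend on $x_s$, so error-based thresholds are covered. A gain gate avoids the obstruction because it allows slopes larger than one. Two quantities describe what it can achieve.

**Definition 2.** *With $x,x'$ ranging over $\mathcal X(P)$, let*

$$\omega(r)=\max\{\|x-x'\|_1:\ \|x-x'\|_\infty\le r\},$$

$$R_*=\tfrac12\max\big\{\|x-x'\|_1:\ (1+\mu)\|x-x'\|_\infty\le\mu\|x-x'\|_1+2\delta\big\}. \tag{5}$$

**Theorem 1.** *Fix any $\mu>0$, $\delta\ge0$ and profile $P$. Let $R_0=\max_{x\in\mathcal X(P)}\|x\|_1$ and*

$$R_{t+1}=\min\Big\{\tfrac12\,\omega(2\bar\mu R_t+2\bar\delta),\ \ (2s-1)\mu R_t+2s\delta\Big\}. \tag{6}$$

*(a) There are step sizes $\gamma_t\in\{1/(1+\mu),1\}$, thresholds and gain gates, independent of $A$, $U$ and $y$, with the following property. For every $\mu$-admissible pair, every $(x_s,\varepsilon)$ in Assumption 1 and every $t$,*

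$$\operatorname{supp}(z^{(t)})\subset\operatorname{supp}(x_s),\qquad \|z^{(t)}-x_s\|_2\le\|z^{(t)}-x_s\|_1\le R_t .$$

*(b) The sequence $R_t$ is non-increasing and converges to $R_*$. If every $P_k$ is a finite union of closed intervals and points, then $R_t-R_*$ decays geometrically.*

*(c) There is a $\mu$-admissible pair on which every decoder $\mathcal D:\mathbb R^m\to\mathbb R^n$ has worst-case $l_1$ error at least $R_*$. If $n\ge2s+\lceil1/\mu\rceil+1$, this pair can be chosen with $m<n$, $\mu(A)=\mu$ and $U\in\mathcal W(A)$.*

The three parts combine into the identity

$$\lim_{t\to\infty}\ \sup_{(A,U)}\ \sup_{x_s,\varepsilon}\|z^{(t)}-x_s\|_1\;=\;R_*\;=\;\sup_{(A,U)}\ \inf_{\mathcal D}\ \sup_{x_s,\varepsilon}\|\mathcal D(y)-x_s\|_1 .$$

The decoder on the right knows the dictionary and the profile, and its computation is unrestricted. In particular, without noise, gated LISTA recovers $\mathcal X(P)$ on all $\mu$-admissible pairs if and only if all of those dictionaries are injective on $\mathcal X(P)$.

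The next corollary can be compared directly with Eq. (4). It replaces $2s$ in the convergence condition by the correct constant for the profile.

**Corollary 1.** *Suppose $\mathcal X(P)\neq\{0\}$, and let*

$$K=\sup_{x\ne x'\in\mathcal X(P)}\frac{\|x-x'\|_1}{\|x-x'\|_\infty}\le2s .$$

*If $(K-1)\mu<1$, the network of Theorem 1 satisfies*

$$\|z^{(t)}-x_s\|_1\le R_0\Big(\frac{K\mu}{1+\mu}\Big)^t+\frac{K\delta}{1-(K-1)\mu}.$$

*For $\delta=0$ the factor can be replaced by $\min\{K\bar\mu,(2s-1)\mu\}$. If $(K-1)\mu>1$, there is a $\mu$-admissible pair on which no decoder recovers all of $\mathcal X(P)$, even without noise.*

We now describe the gate that follows a threshold $b$. Let

$$w_{kl}(r)=\max\{|a-a'|:\ a\in P_k,\ a'\in P_l,\ |a-a'|\le r\},\qquad\max\emptyset=-\infty .$$

Assign an error budget $e_k$ to each set $P_k$ by solving the linear program

$$\min\sum_ke_k\quad\text{subject to}\quad e_k+e_l\ge w_{kl}(2b)\ \text{ for all }k,l,\qquad e_k=0\ \text{ for }k>s. \tag{7}$$

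Then put

$$\eta(u)=\max\big(\{u-b\}\cup\{a-e_k:\ 1\le k\le n,\ a\in P_k,\ |a-u|\le b\}\big), \tag{8}$$

$$g(v)=\eta(v+b\operatorname{sign}v)/v\quad(v\neq0),\qquad g(0)=1. \tag{9}$$

Each layer thus requires one offline linear program in $s$ variables. Optimality comes from duality. The dual of Eq. (7) is essentially an assignment problem, and an optimal assignment is a pair of codes in $\mathcal X(P)$. When the recursion stops making progress, some admissible dictionary makes these two codes indistinguishable.

Several ingredients have precedents. Kamilov & Mansour (2016) learn the nonlinearity of ISTA, and Donoho et al. (2009) track scalar denoisers by a one-dimensional recursion for random matrices. The modulus $\omega$ and the two-point lower bound follow the theory of optimal recovery (Donoho, 1994). The inequality $(1+\mu)\|h\|_\infty\le\mu\|h\|_1$ for kernel vectors is classical (Donoho & Elad, 2003), and Studer (2015) uses the ratio $\|h\|_1/\|h\|_\infty$ as a measure of density. Eq. (8) is modeled on McShane's (1934) extension formula. To our knowledge, the exact agreement between the network and the lower bound is new.

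#### 3.1.1 What If the Profile Is Unknown?

The inverse proportional gate $g(v)=1+b/|v|$ of Wu et al. (2020) turns shrinkage into hard thresholding and uses no profile. For $x\ne0$, define

$$K_0(x)=\|x\|_0+\max_{r>0}\sum_{i:\,|x_i|\le r}\Big(\frac{2|x_i|}{r}-1\Big)_+ .$$

We have $K_0(x)\le2\|x\|_0$, with equality only when all non-zero magnitudes coincide.

**Theorem 2.** *Let $n\ge 2s$, $\varepsilon=0$ and $0\neq x_s\in\mathcal X(B,s)$.*

*(a) Fix $q\in(0,1)$. Use damped layers, thresholds $b^{(t)}=\bar\mu sBq^t$ and inverse proportional gates. If $K_0(x_s)\bar\mu\le q$, then $\|z^{(t)}-x_s\|_1\le sBq^t$ for all $t$ and all $\mu$-admissible pairs.*

*(b) If $K_0(x_s)\bar\mu\ge1$, there are a $\mu$-admissible pair and a vector $x'\ne x_s$ with $\|x'\|_0\le\|x_s\|_0$ and $Ax'=Ax_s$.*

Hence, if $x_s$ is the unique sparsest solution on all admissible pairs, the network finds it for every $q$ close enough to one. For OMP and ordinary coherence, the condition $K_0(x_s)\bar\mu<1$ can be extracted from Lemma 4 of Herzet et al. (2016). Theorem 2 attains it with fixed thresholds and no least-squares solves. The next gate goes beyond it.

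### 3.2 Sparse Coding with Staircase Gates

For a threshold $b>0$, define the *staircase gate*

$$g(v)=1+\frac{\operatorname{dist}(v,4b\mathbb Z)}{|v|}\quad(v\ne0),\qquad g(0)=1. \tag{10}$$

It satisfies Eq. (3) because the distance is at most $2b$.

**Proposition 2.** *Let $\eta(u)=g(s_b(u))\,s_b(u)$ with $g$ as in Eq. (10). If $|u-a|\le b$, then*

$$|\eta(u)-a|\le\operatorname{dist}(a,4b\mathbb Z).$$

*If a random variable $\xi$ satisfies*

$$\mathbb E\cos(\theta\xi)\ge0\quad\text{for all }\theta\in\mathbb R, \tag{11}$$

*then $\mathbb E\operatorname{dist}(\xi,4b\mathbb Z)\le b$.*

Shrinkage alone can incur an error of $2b$ on every large component. The staircase gate lowers this bound to $b$ on average, at every scale $b$ and against every perturbation. Condition (11) holds for centered Gaussian laws and their scale mixtures, including the Laplace and Student laws.

**Theorem 3.** *Let $\xi_1,\dots,\xi_s$ be independent and satisfy Eq. (11). Fix $R_0,\lambda>0$ and $\sigma\ge0$, and suppose $q=(1+\lambda)s\bar\mu<1$. Use $d\le\infty$ damped layers with*

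$$b^{(t)}=\bar\mu R_t+\bar\delta,\qquad R_{t+1}=(1+\lambda)s\,b^{(t)} .$$

*Let $g_{t+1}$ be the staircase gate if $2b^{(t)}\ge\sigma$, and the inverse proportional gate otherwise. Let $T$ be the number of staircase gates.*

*(a) With probability at least*

$$1-\Pr\Big(\sum_k|\xi_k|>R_0\Big)-\Pr\big(\min_k|\xi_k|<\sigma\big)-Te^{-\lambda^2s/2},$$

*every layer satisfies*

$$\|z^{(t)}-x_s\|_1\le R_0q^t+\frac{(1+\lambda)s\bar\delta}{1-q}.$$

*This holds simultaneously for all $\mu$-admissible pairs, all signed permutations $x_s$ of $(\xi_1,\dots,\xi_s,0,\dots,0)$, and all noises with $\|U\varepsilon\|_\infty\le\delta$.*

*(b) Conversely, suppose $(s-1)\mu\ge1$ and the $\xi_k$ have densities. There is a $\mu$-admissible pair with $U=A^T$ on which every measurable decoder recovers $(\xi_1,\dots,\xi_s,0,\dots,0)$ from noiseless data with probability zero.*

## 4 Examples and Comparisons

The comparisons in this section are analytic. We report no numerical experiments.

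### 4.1 Examples

**The full class.** For $\mathcal X(B,s)$, two codes with equal magnitudes and disjoint supports are extremal. They give $K=2s$ and, when $(2s-1)\mu<1$,

$$R_*=s\min\Big\{B,\ \frac{2\delta}{1-(2s-1)\mu}\Big\}.$$

The second term is the limiting bound of Chen et al. (2018) for LISTA. No gate can therefore improve the range or the limiting error uniformly over this class.

**Magnitudes bounded below.** Take $P_k=\{0\}\cup\{a:\sigma\le|a|\le B\}$ and $(2s-1)\mu<1$, as in Theorem 4 of Wu et al. Two codes at $l_\infty$ distance less than $\sigma$ have the same support, so $\omega(r)\le sr$ for $r<\sigma$.

Without noise, Eq. (6) gives $2\bar\mu R_t<Be^{ct}$. Once $t\ge\log(B/\sigma)/|c|$, the factor is therefore at most $s\mu/(1+\mu)$. This improves both their factor $s\mu$ and their waiting time $\log(sB/\sigma)/|c|$.

With noise, suppose $2\delta<\sigma(1-(2s-1)\mu)$. Any feasible pair in Eq. (5) is then at $l_\infty$ distance less than $\sigma$, so

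$$R_*\le\frac{s\delta}{1-(s-1)\mu}.$$

This is at most half of the limiting bound for LISTA.

**Known power levels.** Suppose each magnitude $2^{-1},\dots,2^{-L}$ occurs $k$ times, with arbitrary signs and positions, so that $s=kL$. Two distinct values in $\{0,\pm2^{-j}\}$ differ by at least half the larger magnitude. If $\|x-x'\|_\infty=r$, both codes therefore have magnitude at most $2r$ wherever they differ. Such entries have total magnitude at most $4kr$ in each code, so $K\le8k$. Convergence holds when $(8k-1)\mu<1$, however large $s\mu$ is.

**Gaussian amplitudes.** Let the $\xi_k$ be standard Gaussian, let $\delta=0$, and let $s\mu\le1-\epsilon$ for a fixed $\epsilon>0$. In Theorem 3 take $R_0=s$, $\lambda=s^{-1/3}$, $\sigma=s^{-2}$ and $d=\infty$. For large $s$ we have $q\le1-\epsilon/2$ and $b^{(t)}\le q^t$, so $T=O(\epsilon^{-1}\log s)$. The first two failure probabilities are $O(1/s)$, by Chebyshev's inequality and a union bound. With probability $1-O_\epsilon(1/s)$,

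$$\|z^{(t)}-x_s\|_1\le s\big((1+s^{-1/3})\,s\mu\big)^t\qquad\text{for all }t .$$

From the first layer on, this factor is asymptotically half of $(2s-1)\mu$.

For comparison, let $s\mu\to\beta\in(1/2,1)$ and apply Proposition 1 with $k=\lceil(1+1/\mu)/2\rceil$. Then $k/s\to1/(2\beta)<1$, so $a_k$ tends in probability to a positive quantile. On the dictionary of that proposition, with positive signs, the ungated error is $\Omega(s)$ at every depth, while the gated error tends to zero.

### 4.2 Comparison with Competitors

The table lists the asymptotic range of coherence guarantees for Gaussian magnitudes with arbitrary support and signs.

| Method | Range of $s\mu$ |
|---|---|
| Thresholding with continuation (Jiao et al., 2017) | below $1/2$ |
| LISTA and ALISTA (Chen et al., 2018; Liu et al., 2019) | below $1/2$ |
| Gated LISTA (Wu et al., 2020) | below $1/2$ |
| Momentum, error-based thresholds (Chen et al., 2021; Li et al., 2021) | below $1/2$ |
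| OMP via Lemma 4 of Herzet et al. (2016), and our Theorem 2 | below a constant smaller than $1$ |
| **Staircase gates (Theorem 3)** | **below $1$, which is optimal** |

For the OMP row, take $r=1$ in the definition of $K_0$. The law of large numbers shows that $K_0(x_s)/s$ stays above a constant larger than one. Herzet et al. also prove that $s$-step OMP can fail at $s\mu=1$ for all amplitudes, whereas the power-level example has no such barrier.

Our optimality statement concerns the range and the limiting $l_1$ error, in the worst case over dictionaries of a given generalized coherence. We do not claim that the per-layer factors are optimal. Inside the old range, Chen et al. (2021) obtain eventually superlinear convergence with parameters tuned to each instance. Random supports and signs permit larger sparsities under further spectral assumptions (Tropp, 2008), while our results allow both to be adversarial.

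## 5 Conclusion

Gain gates change which codes LISTA can recover. With element-wise gates in the range proposed by Wu et al. (2020), the network attains the exact minimax error for every amplitude profile, and a staircase gate doubles the sparsity range for Gaussian amplitudes. The extremal matrix $UA$ in Theorem 1 is generally not symmetric. Our upper bounds also apply to ordinary mutual coherence, but its exact limit for a general profile is left open.

# Appendix

## 6 Proofs of Theorems and Propositions

We begin with two definitions. For $b\ge0$, a function $\eta:\mathbb R\to\mathbb R$ is a *$b$-rule* if it vanishes on $[-b,b]$ and satisfies $|\eta(u)-u|\le b$ for all $u$.

For $2\le N\le n$, let $G_N$ be the block-diagonal matrix that equals $\frac{N}{N-1}I-\frac1{N-1}\mathbf 1\mathbf 1^T$ on the first $N$ coordinates and the identity on the others. It is positive semidefinite with unit diagonal, and it annihilates the indicator of $\{1,\dots,N\}$. The *simplex pair of order $N$* is $A=U=G_N^{1/2}$. It satisfies $U=A^T$ and is $\mu$-admissible whenever $(N-1)\mu\ge1$.

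### 6.1 Proof of Proposition 1

*Proof.* Take the simplex pair of order $2k$. The matrix $E_t=I-\gamma_tG_{2k}$ has non-negative entries. The error $\Delta^{(t)}=x_s-x^{(t)}$ obeys

$$\Delta^{(0)}=x_s,\qquad \Delta^{(t+1)}=x_s-\eta_t(x_s-E_t\Delta^{(t)}).$$

The function $(a,v)\mapsto a-\eta_t(a-v)$ is non-decreasing in $a$ because $\eta_t$ is 1-Lipschitz. It is non-decreasing in $v$ because $\eta_t$ is non-decreasing.

Let $x^\flat$ equal $a_k$ on the first $k$ coordinates and zero elsewhere. Run the iteration on $Ax^\flat$ with the same $\eta_t$ and $\gamma_t$, and call its error $\Delta_\flat^{(t)}$. Since $x_s\ge x^\flat$, induction gives $\Delta^{(t)}\ge\Delta_\flat^{(t)}$.

Let $\phi$ equal $1$ on the first $k$ coordinates, $-1$ on the next $k$, and zero elsewhere. Both $G_{2k}\phi$ and $G_{2k}x^\flat$ are multiples of $\phi$. An odd function maps multiples of $\phi$ to multiples of $\phi$. Hence every iterate for $x^\flat$ is a multiple of $\phi$, and its entries sum to zero. It follows that

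$$\|\Delta^{(t)}\|_1\ge\mathbf 1^T\Delta^{(t)}\ge\mathbf 1^T\Delta_\flat^{(t)}=\mathbf 1^Tx^\flat=ka_k .\qquad\square$$

### 6.2 Proof of Theorem 1 and Corollary 1

**Lemma 1.** *If $\eta$ is a $b$-rule, then Eq. (9) defines a gain gate $g$ for the threshold $b$, and $g(s_b(u))s_b(u)=\eta(u)$.*

*Suppose further that $\|z^{(t)}-x_s\|_1\le R$, that layer $t$ is damped with $b^{(t)}=b=\bar\mu R+\bar\delta$, and that $g_{t+1}=g$. Then $z^{(t+1)}=\eta(u)$ for a vector $u$ with $\|u-x_s\|_\infty\le b$. In particular, $\operatorname{supp}(z^{(t+1)})\subset\operatorname{supp}(x_s)$.*

*Proof.* For $v>0$ we have $\eta(v+b)\in[v,v+2b]$. For $v<0$ we have $\eta(v-b)\in[v-2b,v]$. This gives Eq. (3). The identity $g(s_b(u))s_b(u)=\eta(u)$ holds by definition when $|u|>b$, and both sides vanish otherwise.

The input to the shrinking function is $u=z^{(t)}+U(y-Az^{(t)})/(1+\mu)$, so

$$u-x_s=\Big(I-\frac{UA}{1+\mu}\Big)(z^{(t)}-x_s)+\frac{U\varepsilon}{1+\mu}.$$

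Every entry of the matrix in parentheses, including each diagonal entry, has absolute value at most $\bar\mu$. Thus $\|u-x_s\|_\infty\le\bar\mu R+\bar\delta$. Outside the support of $x_s$ this gives $|u_i|\le b$, and so $\eta(u_i)=0$. $\square$

**Lemma 2.** *The function $\eta$ in Eq. (8) is a $b$-rule. If $x\in\mathcal X(P)$ and $\|u-x\|_\infty\le b$, then $\|\eta(u)-x\|_1\le\frac12\omega(2b)$.*

*Proof.* We first show that

$$\omega(r)=\max_\pi\sum_{k=1}^nw_{k\pi(k)}(r), \tag{12}$$

where $\pi$ ranges over permutations. Suppose $x_i\in P_{\pi_1(i)}$, $x'_i\in P_{\pi_2(i)}$ and $\|x-x'\|_\infty\le r$. Then $|x_i-x_i'|\le w_{\pi_1(i)\pi_2(i)}(r)$, which proves "$\le$" with $\pi=\pi_2\pi_1^{-1}$. Conversely, for a permutation with finite sum, choose $(x_k,x'_k)$ attaining $w_{k\pi(k)}(r)$. The resulting codes lie in $\mathcal X(P)$ and prove "$\ge$".

Write $w_{kl}=w_{kl}(2b)$. This array is symmetric, and $w_{kk}\ge0$. We use assignment duality (Egerváry's theorem; see Kuhn, 1955). It states that if a weighted bipartite graph has a perfect matching, then the largest weight of one equals the minimum of $\sum_kp_k+\sum_lp'_l$ over real vectors with $p_k+p_l'\ge w_{kl}$ on every edge.

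Apply this to the graph of finite $w_{kl}$, which contains the identity matching, and put $f=(p+p')/2$ for an optimal pair $p,p'$. By symmetry and Eq. (12),

$$f_k+f_l\ge w_{kl},\qquad f_k\ge0,\qquad\sum_kf_k=\tfrac12\omega(2b).$$

Choose $j>s$ minimizing $f_j$. Set $f'_k=f_k+f_j$ for $k\le s$ and $f'_k=0$ for $k>s$. This vector is feasible for Eq. (7):

- For $k,l\le s$, the left side of the constraint has not decreased.
- For $k\le s<l$, we have $f_k'+f'_l=f_k+f_j\ge w_{kj}=w_{kl}$.
- For $k,l>s$, we have $w_{kl}=0$.

Since $n-s\ge s$, we also have $\sum_kf'_k\le\sum_kf_k$. The constraints with $k=l$ make every feasible vector non-negative. Hence Eq. (7) has a minimizer $e\ge0$, and $\sum_ke_k\le\frac12\omega(2b)$.

Now fix a scalar $u$. The maximum in Eq. (8) exists by compactness, and $e\ge0$ gives $u-b\le\eta(u)\le u+b$. We claim that

$$a'\in P_l,\quad|a'-u|\le b\quad\Longrightarrow\quad|\eta(u)-a'|\le e_l . \tag{13}$$

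The number $a'-e_l$ is a candidate in Eq. (8), so $\eta(u)\ge a'-e_l$. For the other direction, note first that $u-b\le a'$. Any other candidate $a-e_k$ has $|a-a'|\le2b$, and therefore

$$a-e_k\le a'+w_{kl}-e_k\le a'+e_l .$$

This proves Eq. (13). Taking $l=n$ and $a'=0$ shows that $\eta$ vanishes on $[-b,b]$. Summing Eq. (13) over the coordinates of $x$ uses each $e_l$ exactly once and gives the error bound. $\square$

**Lemma 3.** *If $(1+\mu)\|h\|_\infty\le\mu\|h\|_1+2\delta$, there is a $\mu$-admissible pair with $U$ injective and $\|UAh\|_\infty\le2\delta$. The matrix $UA$ agrees with the identity outside $\operatorname{supp}(h)\times\operatorname{supp}(h)$.*

*Proof.* The hypothesis gives $(|h_i|-2\delta)_+\le\mu\sum_{j\ne i}|h_j|$ for each $i$. We can therefore choose $\theta_i\in[0,\mu]$ with

$$\theta_i\sum_{j\ne i}|h_j|=(|h_i|-2\delta)_+ .$$

Set $G_{ii}=1$ and $G_{ij}=-\theta_i\operatorname{sign}(h_i)\operatorname{sign}(h_j)$ for $j\ne i$. Then

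$$(Gh)_i=\operatorname{sign}(h_i)\min\{|h_i|,2\delta\}.$$

Any rank factorization $G=UA$, with $m=\operatorname{rank}G$, has the required properties. $\square$

*Proof of Theorem 1.* Denote the two terms in Eq. (6) by $\Phi(R_t)$ and $\Psi(R_t)$, in that order.

**(a)** The claim holds at $t=0$. Assume it holds at $t$.

If $\Phi(R_t)\le\Psi(R_t)$, use a damped layer with $b^{(t)}=\bar\mu R_t+\bar\delta$ and the gate in Eqs. (7)–(9). Lemmas 1 and 2 give the claim at $t+1$.

Otherwise use the ungated layer of Chen et al. (2018), with $\gamma_t=1$, $b^{(t)}=\mu R_t+\delta$ and $g_{t+1}\equiv1$. Put $\Delta=z^{(t)}-x_s$. The input $u$ to the shrinking function satisfies

$$|u_i-(x_s)_i|\le\mu(\|\Delta\|_1-|\Delta_i|)+\delta\le b^{(t)},$$

so the support inclusion is preserved. Let $S\supset\operatorname{supp}(x_s)$ have size $s$. It contains the support of $\Delta$, and summing over $S$ gives

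$$\|z^{(t+1)}-x_s\|_1\le(s-1)\mu\|\Delta\|_1+s\delta+sb^{(t)}\le\Psi(R_t).$$

**(c)** Let $x,x'$ attain Eq. (5), and apply Lemma 3 to $h=x-x'$. The observation

$$y=Ax-\tfrac12Ah=Ax'+\tfrac12Ah$$

arises from both codes with noise allowed by Assumption 1. By the triangle inequality, $\mathcal D(y)$ is at $l_1$ distance at least $\|h\|_1/2=R_*$ from one of them.

For the last assertion, let $N=\lceil1/\mu\rceil$. Since $\|h\|_0\le2s$, there are $N+1$ coordinates outside $\operatorname{supp}(h)$. On them place the vector

$$h'=\big(1,\tfrac1{N\mu},\dots,\tfrac1{N\mu}\big),$$

which satisfies $(1+\mu)\|h'\|_\infty=\mu\|h'\|_1$. Replace the identity block of $G$ on these coordinates by the block that Lemma 3 gives for $h'$ with zero noise. This leaves $Gh$ unchanged and makes $Gh'=0$.

A rank factorization $G=UA$ now has $m<n$ and $Ah'=0$. Let $V$ be any matrix such that $VA$ has unit diagonal, and let $i$ be the first coordinate of the new block. The equation $(VAh')_i=0$ yields $1\le\mu^{-1}\max_{j\ne i}|(VA)_{ij}|$. Hence $\mu(A)=\mu$ and $U\in\mathcal W(A)$.

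**(b)** The function $\omega$ is non-decreasing. It is also right-continuous: if $r_j\downarrow r$, the maximizing pairs have a convergent subsequence, and its limit is feasible for $r$.

The map $\min\{\Phi,\Psi\}$ is non-decreasing, and $R_1\le R_0$ because $\omega\le2R_0$. So $R_t$ decreases to a limit $R_\infty$. Passing to the limit in $R_{t+1}\le\Phi(R_t)$ gives $R_\infty\le\Phi(R_\infty)$.

We next show that, for every $R\ge0$,

$$\Phi(R)\ge R\quad\Longrightarrow\quad R\le R_* . \tag{14}$$

Let $h=x-x'$ attain $\omega(2\bar\mu R+2\bar\delta)$. If $\Phi(R)\ge R$, then $\|h\|_1\ge2R$, and

$$\|h\|_\infty\le2\bar\mu R+2\bar\delta\le\bar\mu\|h\|_1+2\bar\delta .$$

The pair is thus feasible in Eq. (5), which proves Eq. (14). In particular, $R_\infty\le R_*$. The network of any depth is itself a decoder, so (a) and (c) give $R_t\ge R_*$. Hence $R_\infty=R_*$.

Finally, suppose each $P_k$ is a finite union of closed intervals and points. The same is then true of each set $\{|a-a'|:a\in P_k,\ a'\in P_l\}$. On a short closed interval starting at $2\bar\mu R_*+2\bar\delta$, each $w_{kl}(r)$ is therefore either constant (possibly $-\infty$) or equal to $r$. By Eq. (12), $\Phi$ is a maximum of finitely many affine functions on some interval $[R_*,R']$ with $R'>R_*$, so it is convex there.

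By Eq. (14), $\Phi(R)<R$ for all $R>R_*$. Monotonicity gives $\Phi(R_*)\le R_*$, and the reverse inequality was shown above. Convexity now yields

$$\Phi(R)-R_*\le\rho\,(R-R_*)\quad\text{on }[R_*,R'],\qquad\rho=\frac{\Phi(R')-R_*}{R'-R_*}\in[0,1).$$

Since $R_t$ eventually lies in this interval, $R_t-R_*$ decays geometrically. $\square$

*Proof of Corollary 1.* A difference of two codes has at most $2s$ non-zero entries, so $K\le2s$. From $\omega(r)\le Kr$ we get $R_{t+1}\le K\bar\mu R_t+K\bar\delta$. Iterating gives the stated bound, because

$$\frac{K\bar\delta}{1-K\bar\mu}=\frac{K\delta}{1-(K-1)\mu}.$$

For $\delta=0$, Eq. (6) also gives $R_{t+1}\le(2s-1)\mu R_t$. If $(K-1)\mu>1$, some pair $x\ne x'$ is feasible in Eq. (5) with $\delta=0$. Then $R_*>0$, and Theorem 1(c) applies. $\square$

### 6.3 Proof of Theorem 2

*Proof.* **(a)** The inverse proportional gate corresponds to the $b$-rule $\eta(u)=u\,\mathbf 1\{|u|>b\}$. Let $|u-a|\le b$. If $|u|>b$, the error is at most $b$. Otherwise it equals $|a|$, which is at most $2b$. Thus

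$$|\eta(u)-a|\le b+(|a|-b)_+\mathbf 1\{|a|\le2b\}, \tag{15}$$

and the error is zero when $a=0$.

Assume $\|z^{(t)}-x_s\|_1\le sBq^t$, which holds at $t=0$. Apply Lemma 1, sum Eq. (15) over the support, and take $r=2b^{(t)}$ in the definition of $K_0$. This gives

$$\|z^{(t+1)}-x_s\|_1\le K_0(x_s)\,b^{(t)}\le sBq^{t+1}.$$

**(b)** Write $x=x_s$. The sum defining $K_0(x)$ vanishes for small $r$ and can increase only when $r$ reaches a non-zero magnitude of $x$. Its maximum is therefore attained at such a magnitude $r$. Let $J=\{i:0<|x_i|\le r\}$, which is nonempty.

Form $x'$ by deleting the entries in $J$, moving every other non-zero entry toward zero by $r$, and placing the value $r$ on $|J|$ coordinates outside $\operatorname{supp}(x)$. Then $\|x'\|_0=\|x\|_0$. The difference $h=x-x'$ satisfies $\|h\|_\infty=r$ and

$$\|h\|_1=r\|x\|_0+\sum_{i\in J}|x_i|\ge r\|x\|_0+\sum_{i\in J}(2|x_i|-r)_+=rK_0(x).$$

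Hence $\bar\mu\|h\|_1\ge\|h\|_\infty$. Lemma 3 with $\delta=0$ gives $UAh=0$. Since $U$ is injective, $Ah=0$. $\square$

### 6.4 Proof of Proposition 2

*Proof.* The function $\eta$ is odd and vanishes on $[-b,b]$. For $u\ge b$ it equals $(u-b)+\operatorname{dist}(u-b,4b\mathbb Z)$. Thus $\eta(u)=4jb$ whenever $|u-4jb|\le b$ for an integer $j$, and $\eta$ interpolates linearly, with slope $2$, between these intervals. In particular, $\eta$ is a non-decreasing $b$-rule with $\eta(u+4b)=\eta(u)+4b$.

By this identity and oddness, it suffices to consider $a\in[0,2b]$. If $|u-a|\le b$, then

$$0=\eta(a-b)\le\eta(u)\le\eta(a+b)=2a .$$

So $|\eta(u)-a|\le a=\operatorname{dist}(a,4b\mathbb Z)$.

For the second claim, use the absolutely convergent Fourier series of the triangle wave,

$$\operatorname{dist}(a,4b\mathbb Z)=b-\frac{8b}{\pi^2}\sum_{j=1,3,5,\dots}\frac1{j^2}\cos\frac{\pi ja}{2b}.$$

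Substitute $a=\xi$, take expectations term by term, and apply Eq. (11). $\square$

### 6.5 Proof of Theorem 3

*Proof.* **(a)** The thresholds are deterministic and positive. Fix one of them, $b=b^{(t)}$. The variables $\operatorname{dist}(\xi_k,4b\mathbb Z)$ are independent and lie in $[0,2b]$. By Proposition 2, each has mean at most $b$. Hoeffding's inequality gives

$$\Pr\Big(\sum_k\operatorname{dist}(\xi_k,4b\mathbb Z)>(1+\lambda)sb\Big)\le\exp\Big(-\frac{2(\lambda sb)^2}{s(2b)^2}\Big)=e^{-\lambda^2s/2}.$$

By a union bound, the following statements hold together with at least the stated probability:

- $\sum_k|\xi_k|\le R_0$ and $\min_k|\xi_k|\ge\sigma$;
- $\sum_k\operatorname{dist}(\xi_k,4b^{(t)}\mathbb Z)\le R_{t+1}$ at every staircase layer.

This event depends only on the magnitudes. On it, fix any admissible pair, signed permutation and noise. We prove $\|z^{(t)}-x_s\|_1\le R_t$ by induction, the case $t=0$ being immediate.

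At a staircase layer, Lemma 1 and Proposition 2 bound the next error by $\sum_k\operatorname{dist}(\xi_k,4b^{(t)}\mathbb Z)\le R_{t+1}$. At any other layer, every non-zero magnitude exceeds $2b^{(t)}$. Lemma 1 and Eq. (15) then bound the next error by $sb^{(t)}\le R_{t+1}$. Solving the recursion $R_{t+1}=qR_t+(1+\lambda)s\bar\delta$ completes the proof of (a).

**(b)** Take the simplex pair of order $s$. The observation is unchanged when a multiple of $\mathbf 1\in\mathbb R^s$ is added to $\xi=(\xi_1,\dots,\xi_s)$. The set of vectors $\xi$ that a given measurable decoder recovers therefore meets each line parallel to $\mathbf 1$ in at most one point. By Fubini's theorem, this set has Lebesgue measure zero. Since $\xi$ has a density, it has probability zero. $\square$
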